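# Exact Minimax Errors for Variational Inequalities with Inverse-Strongly Monotone Mappings Evaluated in a Prescribed Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational inequality for $\delta I+A_1+\dots+A_m$, $\delta>0$, on a closed convex subset of an infinite-dimensional Hilbert space. Each $A_j$ is inverse-strongly monotone, and may also be known to be a gradient, or to be affine and symmetric. The set is accessed through projections, which are not counted. For every prescribed finite order of evaluations, we prove that the least worst-case error of a deterministic method is given exactly by an explicit semidefinite program, and we construct a method attaining it. We apply this to the problem governed by a self-adjoint strongly positive operator and a contraction. For any integer number of evaluations of the contraction per evaluation of the linear operator, we find the optimal linear rate in closed form. This rate is optimal even among deterministic methods that choose the order adaptively.

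## 1. Introduction

Throughout, $H$ is an infinite-dimensional real Hilbert space. For a nonempty closed convex set $\Omega\subset H$, we write $P_\Omega$ for the metric projection. The set $VI(\Omega,G)$ consists of all $q\in\Omega$ such that $\langle Gq,x-q\rangle\ge0$ for every $x\in\Omega$.

In 2006, Marino and Xu [1] used a strongly positive linear operator $B$ and a contraction $f$ to select a point in the fixed point set $F(S)$ of a nonexpansive mapping $S$. In 2011, Jung [2] combined their idea with the scheme of Iiduka and Takahashi [3] for an inverse-strongly monotone mapping $A$:
$$
\begin{aligned}
y_n&=\alpha_n(u+\gamma f(x_n))+(I-\alpha_n(I+\mu B))SP_C(x_n-\lambda_nAx_n),\\
x_{n+1}&=(1-\beta_n)y_n+\beta_nSP_C(y_n-\lambda_nAy_n).
\end{aligned}\tag{1.1}
$$
Under conditions on the data and the parameters, he obtained strong convergence to the point
$$
q\in VI(\Omega,\ I+\mu B-\gamma f-u),\qquad \Omega=F(S)\cap VI(C,A).\tag{1.2}
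$$
If $B$ is self-adjoint and $\gamma f=\nabla h$, this point minimizes $\frac\mu2\langle Bx,x\rangle+\frac12\|x-u\|^2-h(x)$ over $\Omega$.

A step of (1.1) evaluates $f$ once and $B$ once, at different points. This raises the question of how accurately any scheme can locate $q$ from a given number of such evaluations.

Suppose that $\mu,\gamma>0$, that $f:H\to H$ has contraction constant $k\in(0,1)$, and that $B$ is self-adjoint with $\bar\gamma I\le B\le\hat\gamma I$, where $0<\bar\gamma<\hat\gamma$. Suppose also that $\gamma k<1+\mu\bar\gamma$. The operator in (1.2) is then $\delta I+A_1+A_2$, where
$$
\delta=1+\mu\bar\gamma-\gamma k,\qquad A_1=\gamma(kI-f),\qquad A_2=\mu(B-\bar\gamma I)-u.\tag{1.3}
$$
Here $A_j$ is $1/L_j$-inverse-strongly monotone, with $L_1=2\gamma k$ and $L_2=\mu(\hat\gamma-\bar\gamma)$. We therefore consider the general problem
$$
q\in VI(\Omega,\ \delta I+A_1+\dots+A_m),\qquad\delta>0,\tag{1.4}
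$$
in which the inverse-strongly monotone mappings $A_j$ are evaluated separately.

For one mapping, exact answers are known. Symmetric linear equations lead to Chebyshev polynomials; see Nemirovsky [4]. For gradients, Van Scoy, Freeman and Lynch [5] attained the optimal linear rate. Taylor and Drori [6, 7] then determined the exact minimax distance to the solution, and Upadhyaya et al. [8] treated composite minimization. Park and Ryu [9] found the exact minimax residual for a contraction.

For several mappings, the methods of Chen, Lan and Ouyang [10] and of Lan and Ouyang [11] reach optimal orders of complexity. Woodworth and Srebro [12] bounded the complexity of finite sums up to constant and logarithmic factors. A constant factor in such a bound multiplies the exponent of the error, so these results do not determine the optimal linear rate. Performance estimation [13] analyzes a given method by semidefinite programming, but its usual formulation of the search for the best method is nonconvex [14].

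In this paper, we solve the minimax problem for (1.4) among deterministic methods with a prescribed order of evaluations and uncounted projections. Theorem 3.1 gives the exact error and an optimal method for every number of mappings and every finite order. It allows any mixture of general, gradient and symmetric affine mappings, with unequal constants. To our knowledge, such an exact result was not available for $m\ge2$.

For two mappings, we derive closed formulas that remain optimal when the order is adaptive. With equally many evaluations, the optimal factor is the worse of the two individual optimal factors (Theorem 4.1). With $r\ge2$ evaluations of a general mapping per evaluation of the other, this separation can fail, and Theorem 4.2 gives the exact loss. Theorem 4.4 states the consequences for (1.2).

## 2. Preliminaries and Lemmas

A mapping $A:H\to H$ is *$\beta$-inverse-strongly monotone*, where $\beta>0$, if
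$$\langle x-y,Ax-Ay\rangle\ge\beta\|Ax-Ay\|^2\qquad(x,y\in H).$$
Equivalently, $I-2\beta A$ is nonexpansive. We distinguish three nested classes of such mappings:

- **Type I:** no further assumption is made.
- **Type II:** $A$ is the gradient of a convex function.
- **Type III:** $A$ is affine, with self-adjoint linear part.

Fix $\delta>0$, constants $\beta_j=1/L_j>0$, and a type for each $j=1,\dots,m$. An *instance* consists of mappings $A_j$ with these constants and types, together with a nonempty closed convex set $\Omega$. The operator in (1.4) is Lipschitz and strongly monotone, so the solution $q$ exists and is unique.

An *order* is a word $\pi=(i_1,\dots,i_N)$ in the letters $1,\dots,m$. A *method with order $\pi$* is a deterministic procedure whose $t$th evaluation is of $A_{i_t}$, and which finally returns a point $\hat x$. It may call $P_\Omega$ at any time, subject to an arbitrary finite bound, fixed in advance, on the number of calls. The query points and $\hat x$ may be arbitrary functions of earlier answers. Apart from the fixed constants and types, the method has no other information about the instance. Put
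$$
e(\pi)=\inf_{\text{methods}}\ \sup_{\text{instances with }\|q\|\le1}\|\hat x-q\|.\tag{2.1}
$$
Other initial balls reduce to this one by translation and scaling.

Linear and quadratic forms on $\mathbb R^n$ act on $H^n$, with products interpreted as inner products. Inequalities between quadratic forms remain valid there, by expansion in an orthonormal basis.

We use two standard results.

**Lemma 2.1** (see [15, Chapter 12 and Theorem 18.15]). *A mapping $A$ is $\beta$-inverse-strongly monotone of type II if and only if there is a proper lower semicontinuous convex function $\varphi$ such that, for every $y$, $Ay$ is the unique vector $\eta$ satisfying $\eta\in\partial\varphi(y-\beta\eta)$.*

**Lemma 2.2** ([16, Theorem 28.2]). *Let $\ell_0,\dots,\ell_r$ be affine functions on a convex set $\mathcal C\subset\mathbb R^n$. Suppose that*
$$\alpha=\sup\{\ell_0(z):z\in\mathcal C,\ \ell_1(z)\le0,\dots,\ell_r(z)\le0\}$$
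*is finite, and that some feasible point lies in the relative interior of $\mathcal C$. Then there are $\nu_j\ge0$ such that $\ell_0-\sum_{j\ge1}\nu_j\ell_j\le\alpha$ on $\mathcal C$.*

The next two lemmas describe how to update a quadratic estimate of the error.

**Lemma 2.3.** *Let $w,\xi$ be independent linear forms on $\mathbb R^n$, and let $\omega>0$. Suppose that the quadratic forms $Q$ and $Q-\omega w\xi$ are nonnegative. Write $aw^2+2cw\xi+b\xi^2$ for the minimum of $Q$ when the values of $w$ and $\xi$ are prescribed. Then $a,b>0$, and the numbers $\theta>0$ satisfying*
$$
Q\ge\frac{\omega}{4\theta}(w+\theta\xi)^2\tag{2.2}
$$
*form an interval containing $\sqrt{b/a}$.*

*Proof.* Both $|c|$ and $|c-\omega/2|$ are at most $\sqrt{ab}$. Hence
$$|c-\omega/4|\le d:=\sqrt{ab}-\omega/4,$$
and in particular $a,b>0$. For $\theta=\sqrt{b/a}$, subtracting the right side of (2.2) from the reduced form leaves a matrix with diagonal entries $d/\theta$ and $d\theta$, and off-diagonal entry $c-\omega/4$. This matrix is positive semidefinite. Finally, the right side of (2.2) is convex in $\theta$. ∎

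**Lemma 2.4.** *Assume (2.2), and put $Q'=Q-\omega w\xi$. There is $d\in\mathbb R^n$ with the following property. For $v\in H^n$ and $\eta\in H$, define*
$$p=w(v)+\theta\xi(v),\qquad v'_l=v_l+d_l(\eta-\xi(v)).$$
*Then, for every $v^*\in H^n$,*
$$
Q'(v'-v^*)\le Q(v-v^*)-\omega\langle\eta-\xi(v^*),\,p-\theta\eta-w(v^*)\rangle.\tag{2.3}
$$

*Proof.* By translation and expansion in coordinates, we may assume that $v^*=0$ and that all entries are real numbers. Give $\mathbb R^n\times\mathbb R$ the squared seminorm
$$|(v,r)|^2=Q(v)-\frac\omega{4\theta}(w(v)+\theta\xi(v))^2+\frac\omega{4\theta}r^2.$$
On the graph of $b=w-\theta\xi$, it equals $Q'$. Let $(d_0,b(d_0))$ be an orthogonal projection of $(0,1)$ onto this graph, and put $d=-2\theta d_0$.

For $r=p-2\theta\eta$, we have $r-b(v)=-2\theta(\eta-\xi(v))$. Thus $(v',b(v'))$ is an orthogonal projection of $(v,r)$ onto the graph. Therefore
$$Q'(v')\le|(v,r)|^2=Q(v)-\omega\eta(p-\theta\eta).\qquad∎$$

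The following lemma controls the last term of (2.3) with one evaluation. Its type II case uses the convexity inequalities underlying optimized gradient methods; compare [6].

**Lemma 2.5.** *Let $A$ be $\beta$-inverse-strongly monotone, let $q\in H$, and put $\xi^*=Aq$ and $w^*=q-\beta Aq$. There is a convex function $\Phi:H\to[0,\infty]$ with the following property.*

*Let $D\ge0$, $\omega>0$, $\lambda\ge0$ and $\theta=\beta(\omega+\lambda)/\omega$. According to the type of $A$, assume that*
$$
\text{(I) }\lambda=0,\qquad\text{(II) }\lambda\le D,\qquad\text{(III) }\lambda^2\le4D(\omega+\lambda).\tag{2.4}
$$
*Given $p\in H$ and a stored point $z$ with $\Phi(z)<\infty$, one evaluation of $A$ yields, without knowledge of $q$, a vector $\eta$ and a new stored point $z'$ such that*
$$
(D+\omega)\Phi(z')\le D\Phi(z)+\omega\langle\eta-\xi^*,\,p-\theta\eta-w^*\rangle.\tag{2.5}
$$
*For type III, the value of $A$ is stored along with the point. If $D=0$, no point $z$ is needed, and terms involving it are omitted.*

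*Proof.* For type I, take $\Phi=0$ and $\eta=Ap$.

For type II, take $\varphi$ from Lemma 2.1 and put
$$\Phi(z)=\varphi(z)-\varphi(w^*)-\langle\xi^*,z-w^*\rangle.$$
Compute
$$y=\frac{\omega p+\lambda z}{\omega+\lambda},\qquad\eta=Ay,\qquad z_1=y-\beta\eta.$$
Since $\eta-\xi^*\in\partial\Phi(z_1)$, we have
$$\Phi(z_1)\le\langle\eta-\xi^*,z_1-w^*\rangle,\qquad
\Phi(z_1)-\Phi(z)\le\langle\eta-\xi^*,z_1-z\rangle.$$
Add these inequalities with weights $\omega$ and $\lambda$. With $\ell=\lambda$, this gives
$$
(\omega+\ell)\Phi(z_1)-\ell\Phi(z)\le\omega\langle\eta-\xi^*,\,p-\theta\eta-w^*\rangle.\tag{2.6}
$$

For type III, let $K$ be the linear part of $A$, let $W=I-\beta A$, and put
$$\Phi(z)=\langle Az-\xi^*,Wz-w^*\rangle=\langle K(I-\beta K)(z-q),z-q\rangle.$$
This function is nonnegative and convex. With $\varrho=\lambda/(\lambda+2\omega)$, compute
$$z_1=(1-\varrho)p+\varrho(z-2\beta Az),\qquad\eta=\frac{Az_1+\varrho Az}{1+\varrho}.$$
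Since $\theta=\beta(1+\varrho)/(1-\varrho)$, we have
$$p-\theta\eta=\frac{Wz_1-\varrho Wz}{1-\varrho}.$$
The mixed terms on the right side of (2.6) cancel because $K$ is self-adjoint. Thus (2.6) holds with equality for
$$\ell=\frac{\omega\varrho^2}{1-\varrho^2}=\frac{\lambda^2}{4(\omega+\lambda)}.$$

In both cases, $\ell\le D$. Convexity of $\Phi$ now gives (2.5) for
$$z'=\frac{(D-\ell)z+(\omega+\ell)z_1}{D+\omega}.$$
For type III, $Az'$ is the same combination of $Az$ and $Az_1$. ∎

## 3. Main Results

For $v=(x,\xi_1,\dots,\xi_m)\in\mathbb R^{m+1}$, define the linear forms
$$s=-\delta x-\sum_j\xi_j,\qquad w_j=x-\beta_j\xi_j.$$
For $E\in\mathbb R$ and $D\in\mathbb R^m$, define
$$
Q[E,D]=x^2-Exs-\sum_jD_jw_j\xi_j.\tag{3.1}
$$

Fix an order $\pi=(i_1,\dots,i_N)$. The parameters of our program are numbers
$$0\le E_1\le\dots\le E_{N+1},\qquad\omega_t,\lambda_t\in\mathbb R\quad(1\le t\le N).$$
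Put $D^0=0$, and obtain $D^t$ from $D^{t-1}$ by adding $\omega_t$ to coordinate $i_t$. According to the type of $A_{i_t}$, require
$$
\text{(I) }\omega_t\ge0,\ \lambda_t=0;\qquad
\text{(II) }\omega_t\ge0,\ \lambda_t\le D^{t-1}_{i_t};\qquad
\text{(III) no restriction}.\tag{3.2}
$$
The permitted parameters form a polyhedral cone $\mathcal K$. With $i=i_t$ and one further variable $g$, put
$$
\begin{aligned}
F_t&=Q[E_t,D^{t-1}]+\omega_t\,g(x+\beta_ig)+\lambda_t\beta_i\,g(\xi_i+g),\qquad1\le t\le N,\\
F_{N+1}&=Q[E_{N+1},D^N]-\Gamma x^2.
\end{aligned}\tag{3.3}
$$
Let $\Gamma(\pi)$ be the supremum of the numbers $\Gamma$ for which some parameters in $\mathcal K$ make all the forms $F_t$ nonnegative. This is a semidefinite program with $3N+2$ scalar variables and $N+1$ blocks of size at most $m+2$.

**Theorem 3.1.** *Let $H$ be an infinite-dimensional real Hilbert space, and fix $\delta>0$, constants $\beta_1,\dots,\beta_m>0$, and the types of the mappings. For every order $\pi$, the supremum $\Gamma(\pi)$ is finite and attained, and the deterministic minimax error (2.1) is*
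$$e(\pi)=\Gamma(\pi)^{-1/2}.$$
*Moreover, there is a method with order $\pi$ that satisfies $\|\hat x-q\|\le\Gamma(\pi)^{-1/2}\|q\|$ on every instance. It uses at most $N+1$ projections, stores $O(m)$ vectors, and forms only linear combinations with coefficients fixed in advance.*

*Proof.* We begin with three observations. First,
$$Q[E,D]=(1+\delta E)x^2+\sum_j\big[\beta_jD_j\xi_j^2+(E-D_j)x\xi_j\big].$$
If this form is nonnegative, then every $D_j\ge0$. Minimizing the $j$th bracket over $\xi_j$ gives $-L_jc(E,D_j)x^2$, where
$$
c(E,D)=\frac{(E-D)^2}{4D},\qquad c(0,0)=0,\qquad c(E,0)=\infty\quad(E>0).\tag{3.4}
$$

Second, taking $g=0$ and $g=-\xi_i$ in $F_t\ge0$ gives
$$
Q[E_t,D^{t-1}]\ge0,\qquad Q[E_t,D^t]\ge0.\tag{3.5}
$$

Third, suppose that $\omega_t>0$. Minimization over $g$ shows that $F_t\ge0$ if and only if $\omega_t+\lambda_t>0$ and
$$
Q[E_t,D^{t-1}]\ge\frac{\omega_t}{4\theta_t}(w_i+\theta_t\xi_i)^2,\qquad
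\theta_t=\frac{\beta_i(\omega_t+\lambda_t)}{\omega_t}.\tag{3.6}
$$

The rest of the argument has five steps.

**Step 1.** *Every feasible value of $\Gamma$ is feasible with all $\omega_t,\lambda_t\ge0$.*

Let $A_j$ be of type III, with evaluation times $t_1<\dots<t_n$, and put $t_{n+1}=N+1$. The value $D_j^{t_l}$ occurs in (3.3) and (3.5) only together with numbers $E_t$ for which $t_l\le t\le t_{l+1}$. Replace it by its nearest point in $[E_{t_l},E_{t_{l+1}}]$.

The function $c(E,\cdot)$ decreases up to $E$ and increases afterwards. Hence none of the relevant values of $c$ increases. Do this for every mapping of type III. Then (3.5), the final constraint, and the constraints at times of types I and II all remain valid. Each sequence $D_j^t$ is now nondecreasing, so the new increments $\omega_t$ are nonnegative.

If $\omega_t=0$, take $\lambda_t=0$. If $\omega_t>0$, apply Lemma 2.3 to (3.5). Eliminating the variables $\xi_j$ with $j\ne i$ leaves a form
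$$ax^2+E_tx\xi_i-D_i^{t-1}w_i\xi_i,\qquad x=w_i+\beta_i\xi_i.$$
In the variables $w_i,\xi_i$, its diagonal coefficients are $a$ and $b=a\beta_i^2+E_t\beta_i$. Thus $\sqrt{b/a}\ge\beta_i$.

For type III, choose $\theta_t=\sqrt{b/a}$, which gives $\lambda_t\ge0$. For type II with $\lambda_t<0$, we have $\theta_t<\beta_i\le\sqrt{b/a}$. Lemma 2.3 then allows us to replace $\theta_t$ by $\beta_i$, that is, to take $\lambda_t=0$.

**Step 2.** *Every feasible $\Gamma>0$ gives a method with $\Gamma\|\hat x-q\|^2\le\|q\|^2$.*

Use the parameters from Step 1, and put $E_0=0$ and $v^*=(q,A_1q,\dots,A_mq)$. The method maintains an estimate $v\in H^{m+1}$, initially zero, and the stored points $z_j$ of Lemma 2.5. For the current values of $E$ and $D$, consider
$$\mathcal V=Q[E,D](v-v^*)+\sum_jD_j\Phi_j(z_j).$$
Initially, $\mathcal V=\|q\|^2$. For $t=1,\dots,N+1$, perform the following operations.

*(a) Projection.* Suppose that $E_t>E_{t-1}$. The forms $Q[E_{t-1},D^{t-1}]$ and $Q[E_t,D^{t-1}]$ are both nonnegative. Apply Lemmas 2.3 and 2.4 with $(w,\xi)=(x,s)$ and $\omega=E_t-E_{t-1}$, and update $v$ using
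$$\eta=(p-P_\Omega p)/\theta.$$
The vector $\eta$ is normal to $\Omega$ at $p-\theta\eta$, and $s(v^*)$ is normal to $\Omega$ at $q$. The inner product in (2.3) is therefore nonnegative, and $\mathcal V$ does not increase.

*(b) Evaluation.* Suppose that $t\le N$ and $\omega_t>0$. Use (3.6) and Lemma 2.4 with $(w,\xi)=(w_i,\xi_i)$. Obtain $\eta$ and the new $z_i$ from Lemma 2.5, with $D=D_i^{t-1}$. For type III, condition (2.4) follows from (3.6) by setting all variables except $\xi_i$ equal to zero. Adding (2.3) and (2.5) shows that $\mathcal V$ does not increase. If $\omega_t=0$, the evaluation is ignored.

Return the first entry of $v$. Since $F_{N+1}\ge0$ and $\Phi_j\ge0$, the claimed bound follows.

**Step 3.** *We identify the dual problem.*

A *configuration* consists of Euclidean spaces $H_1,\dots,H_{N+1}$, tuples
$$v_t=(x_t,\xi_{1,t},\dots,\xi_{m,t})\in H_t^{m+1},$$
and vectors $g_t\in H_t$ for $t\le N$. Put $s_t=s(v_t)$. For $t\le N$ and $i=i_t$, put
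$$
a_t=\langle g_t,x_t+\beta_ig_t\rangle,\qquad
b_t=\beta_i\langle g_t,\xi_{i,t}+g_t\rangle,\qquad
T_t=\sum_{l>t}\langle\xi_{i,l},w_i(v_l)\rangle.
$$
Evaluate each $F_t$ on the vectors in $H_t$. Summation gives
$$\sum_tF_t=\sum_t\|x_t\|^2-\Gamma\|x_{N+1}\|^2+\mathcal L,$$
where
$$\mathcal L=-\sum_tE_t\langle x_t,s_t\rangle+\sum_{t\le N}\big[\omega_t(a_t-T_t)+\lambda_tb_t\big].$$

Call the configuration *admissible* if $\mathcal L\le0$ for all parameters in $\mathcal K$. Admissibility implies
$$
\sum_{l\ge t}\langle x_l,s_l\rangle\ge0\qquad(1\le t\le N+1).\tag{3.7}
$$
According to the type of $A_{i_t}$, it also implies
$$
\begin{aligned}
&\text{(I)}&&a_t\le T_t,\\
&\text{(II)}&&b_t\ge0,\qquad a_t+\sum_{t<l\le N,\ i_l=i_t}b_l\le T_t,\\
&\text{(III)}&&b_t=0,\qquad a_t=T_t.
\end{aligned}\tag{3.8}
$$
For example, the second inequality in (II) comes from taking $\omega_t=1$, $\lambda_l=1$ at all later evaluations of the same mapping, and all other parameters zero.

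Let $\alpha$ be the supremum of $\|x_{N+1}\|^2$ over admissible configurations with $\sum_t\|x_t\|^2\le1$. The objective is linear in the Gram matrices of the $N+1$ groups of vectors. Since $\mathcal K$ is finitely generated, admissibility consists of finitely many linear inequalities in these matrices.

We construct a feasible point at which all the Gram matrices are positive definite. Choose independent entries of $v_{N+1}$ with $\langle x_{N+1},s_{N+1}\rangle\ge0$, and proceed backwards. At time $t$, the number $T_t$ is already determined. Choose $x_t\ne0$ with $\|x_t\|^2>-4\beta_iT_t$, and put
$$g_t=-\frac{x_t}{2\beta_i}+y,\qquad y\perp x_t,\qquad\beta_i\|y\|^2=T_t+\frac{\|x_t\|^2}{4\beta_i}.$$
Then $a_t=T_t$, and $x_t,g_t$ are independent. We can therefore choose $\xi_{i,t}$ outside their span so that
$$\xi_{i,t}+g_t\perp g_t,\qquad\langle\xi_{i,t},x_t\rangle\le-\delta\|x_t\|^2.$$
Take the other $\xi_{j,t}$ orthonormal and orthogonal to these three vectors. Then $b_t=0$ and $\langle x_t,s_t\rangle\ge0$. The resulting configuration is admissible, and a common rescaling makes it feasible. In particular, $0<\alpha\le1$.

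Apply Lemma 2.2 on the product of the positive semidefinite cones. The multipliers of the admissibility constraints combine into a point of $\mathcal K$. For this point and some $\alpha'\ge0$, every configuration satisfies
$$\|x_{N+1}\|^2-\alpha'\Big(\sum_t\|x_t\|^2-1\Big)-\mathcal L\le\alpha.$$
The zero configuration gives $\alpha'\le\alpha$. Homogeneity then gives
$$\alpha\sum_t\|x_t\|^2-\|x_{N+1}\|^2+\mathcal L\ge0.$$
Divide by $\alpha$, and let one group of vectors be nonzero at a time. This shows that $\Gamma=1/\alpha$ is feasible.

**Step 4.** *Every configuration satisfying (3.7) and (3.8) is realized by an instance on a finite-dimensional space.*

Let $X=H_1\oplus\dots\oplus H_{N+1}$. Let $\Pi_t$ be the orthogonal projection onto $V_t=H_1\oplus\dots\oplus H_t$, with $\Pi_0=0$ and $\Pi_t=I$ for $t>N$. Put $q=\sum_tx_t$ and $\xi_j=\sum_t\xi_{j,t}$. We construct an instance on $X$ with solution $q$ such that
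$$
P_\Omega(V_t)\subset V_t\quad(0\le t\le N),\qquad A_{i_t}(V_{t-1})\subset V_t\quad(1\le t\le N).\tag{3.9}
$$

Take
$$\Omega=\operatorname{conv}\{\Pi_tq:0\le t\le N+1\}.$$
Since $\Pi_t\Omega\subset\Omega$, the nearest point of $\Omega$ to any point of $V_t$ lies in $V_t$. By (3.7), the vector $-\delta q-\sum_j\xi_j$ is normal to $\Omega$ at $q$. Thus it suffices to construct mappings satisfying (3.9) and $A_jq=\xi_j$.

Fix $j$ and omit this subscript. If $j$ does not occur in $\pi$, use the constant mapping $\xi$. Otherwise, let $t_1<\dots<t_n$ be its evaluation times.

*Type I.* This construction is a finite-dimensional form of Lance's interpolation in nest algebras [17]. Put $z=q-2\beta\xi$. At an evaluation time $t$, we have $T_t\ge a_t\ge-\|x_t\|^2/(4\beta)$. Hence
$$
\|(I-\Pi_t)z\|^2=\|(I-\Pi_t)q\|^2-4\beta T_t\le\|(I-\Pi_{t-1})q\|^2.\tag{3.10}
$$
With $t_{n+1}=N+2$, define
$$q^l=(\Pi_{t_{l+1}-1}-\Pi_{t_l-1})q,\qquad z^l=(\Pi_{t_{l+1}}-\Pi_{t_l})z.$$
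Starting at $0$, lay out consecutive intervals $I_n,\dots,I_1$, where $I_l$ has length $\|q^l\|^2$. In the same way, lay out $I'_n,\dots,I'_1$ with lengths $\|z^l\|^2$. By (3.10),
$$\bigcup_{k\ge l}I'_k\subset\bigcup_{k\ge l}I_k\qquad(1\le l\le n).$$

Let $J,J':X\to L^2(0,\infty)$ be the partial isometries defined by $Jq^l=\mathbf 1_{I_l}$ and $J'z^l=\mathbf 1_{I'_l}$, and equal to zero on the respective orthogonal complements. The mapping
$$Uy=\Pi_{t_1}z+(J')^*Jy$$
is nonexpansive, and $Uq=z$. If $y\in V_{t_l-1}$, then $Jy$ vanishes on $\bigcup_{k\ge l}I_k$. Thus $(J')^*Jy$ lies in the span of $z^1,\dots,z^{l-1}$, and $Uy\in V_{t_l}$. Take $A=(I-U)/(2\beta)$.

*Type II.* We smooth a maximum of affine functions, following the approach of Drori and Taylor [7]. Put
$$G_l=\Pi_{t_l}\xi+g_{t_l}\quad(l\le n),\qquad G_{n+1}=\xi,\qquad c_l=\sum_{k<l}b_{t_k}.$$
Let $A$ be the mapping associated by Lemma 2.1 with
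$$\varphi(w)=\max_{1\le l\le n+1}\{\langle G_l,w\rangle-c_l\}.$$
By (3.8), for $l\le n$,
$$\langle\xi-G_l,q-\beta\xi\rangle=T_{t_l}-a_{t_l}+b_{t_l}\ge c_{n+1}-c_l.$$
Hence $\xi\in\partial\varphi(q-\beta\xi)$, and $Aq=\xi$.

Now let $y\in V_{t_l-1}$. Let $\varphi_l$ be the maximum of the first $l$ affine functions, and solve $\eta\in\partial\varphi_l(w)$ with $w=y-\beta\eta$. Then $\eta$ is a convex combination $\sum_{k\le l}\nu_kG_k$. In particular, $\eta,w\in V_{t_l}$, and the component of $w$ in $H_{t_l}$ is $-\beta\nu_l(\xi_{t_l}+g_{t_l})$.

For $k>l$, we have $\Pi_{t_l}(G_k-G_l)=-g_{t_l}$. Therefore
$$\langle G_k-G_l,w\rangle=\nu_lb_{t_l}\le c_k-c_l.$$
It follows that $\varphi(w)=\varphi_l(w)$. Since $\varphi\ge\varphi_l$, we obtain $\eta\in\partial\varphi(w)$. Thus $Ay=\eta\in V_{t_l}$.

*Type III.* Put $Y_l=V_{t_l}\cap g_{t_l}^\perp$ and $Y_{n+1}=X$. These spaces increase, and $V_{t_l-1}\subset Y_l\subset V_{t_l}$ for $l\le n$.

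Since $b_{t_l}=0$, the projection of $\xi$ onto $\mathbb Rg_{t_l}$ is $-g_{t_l}$. Consequently,
$$\langle(I-P_{Y_l})\xi,\ q-\beta\xi\rangle=T_{t_l}-a_{t_l}=0.$$
The mutually orthogonal vectors $\xi^l=(P_{Y_{l+1}}-P_{Y_l})\xi$, $1\le l\le n$, therefore satisfy $\langle\xi^l,q\rangle=\beta\|\xi^l\|^2$. Let $\Pi$ be the orthogonal projection onto their span, and put
$$Ay=P_{Y_1}\xi+\beta^{-1}\Pi y.$$
This mapping is of type III, satisfies $Aq=\xi$, and maps each $Y_l$ into itself. This proves (3.9).

**Step 5.** *If the configuration in Step 4 also satisfies $\sum_t\|x_t\|^2\le1$, then $e(\pi)\ge\|x_{N+1}\|$.*

We use the resisting oracle argument of Nemirovsky and Yudin [18]. For a linear isometry $\mathcal U:X\to H$, the mappings $\mathcal UA_j\mathcal U^*$ have the required constants and types. Together with the set $\mathcal U\Omega$, they form an instance with solution $\mathcal Uq$. Its projection is $\mathcal UP_\Omega\mathcal U^*$.

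Run any method with order $\pi$, and define $\mathcal U$ gradually. Once the $t$th evaluation point has been announced, choose $\mathcal UH_t$ orthogonal to $\mathcal UV_{t-1}$ and to all query points announced so far. After the output is announced, choose $\mathcal UH_{N+1}$ in the same way, and also orthogonal to $\hat x$. These choices are possible because $H$ is infinite-dimensional.

For the $t$th evaluation point $y$, we then have $\mathcal U^*y\in V_{t-1}$. For a projection query made after exactly $t$ evaluations, we have $\mathcal U^*y\in V_t$. By (3.9), every answer is determined by the part of $\mathcal U$ already chosen. All answers are therefore consistent with the final instance, on which
$$\|\hat x-\mathcal Uq\|\ge\|x_{N+1}\|.$$

Taking the supremum over admissible configurations gives $e(\pi)^2\ge\alpha$. Step 2 gives $e(\pi)^2\le1/\Gamma$ for every feasible $\Gamma>0$, and $1/\alpha$ is feasible by Step 3. Hence $\Gamma(\pi)=1/\alpha$ and $e(\pi)^2=\alpha$. ∎

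Periodic parameters give linear rates. We write $\pi^n$ for $n$ repetitions of $\pi$.

**Corollary 3.2.** *Let every index occur in $\pi$, and let $0<\rho<1$. Start (3.2) and (3.3) from a vector $D^0$ with positive entries. Suppose that there are parameters satisfying (3.2) and*
$$D^N=\rho^{-2}D^0,\qquad0<E_1\le\dots\le E_N\le\rho^{-2}E_1,\qquad F_t\ge x^2\quad(t\le N).$$
*Then $e(\pi^n)=O(\rho^n)$.*

*Proof.* Choose $\varepsilon>0$ with $\varepsilon\sum_jL_jD_j^0\le4$. In the first period, start from zero and take $E_t=\lambda_t=0$. Take $\omega_t=\varepsilon D_j^0$ at the first occurrence of $j$, and $\omega_t=0$ otherwise. These parameters are feasible by (3.4).

In period $l\ge2$, use the given parameters multiplied by $\varepsilon\rho^{-2(l-2)}$. They are feasible because $F_t-x^2$ is homogeneous in the parameters.

In the periodic extension of the given parameters, there is a position with $E_t<E_{t+1}$. By the argument for (3.5), the strictly concave function
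$$E\longmapsto\delta E-\sum_jL_jc(E,D_j^t)$$
is nonnegative at $E_t$ and $E_{t+1}$. It is therefore positive at their midpoint. Stop at this position in the last period, and use the scaled midpoint in the final constraint. This gives a feasible $\Gamma$ of at least a positive constant times $\rho^{-2n}$. ∎

**Remark 3.3.** (1) Step 2 uses only monotonicity of the normal cone. It applies to any maximal monotone operator if projections are replaced by resolvents.

(2) The lower bound remains valid if evaluations of types II and III also return the value of a potential. In Step 5, that value depends only on $\mathcal U^*y$.

## 4. Applications

Let $m=2$. Define $e(n_1,n_2)$ as in (2.1), but for deterministic methods that evaluate $A_j$ at most $n_j$ times, in an order that **may depend on the answers**. The notation $a_n\asymp b_n$ means that $a_n/b_n$ lies between positive constants independent of $n$.

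Associate with the three types the following decreasing functions on $(0,1)$:
$$\sigma_{\rm I}(\rho)=\frac{1-\rho}{2\rho},\qquad
\sigma_{\rm II}(\rho)=\frac{(1-\rho)^2}{\rho(2-\rho)},\qquad
\sigma_{\rm III}(\rho)=\frac{(1-\rho)^2}{4\rho}.$$
Let $\rho_j$ solve $L_j\sigma(\rho_j)=\delta$, where $\sigma$ corresponds to the type of $A_j$. For types I, II and III, respectively, $\rho_j$ equals
$$
\frac{L_j}{L_j+2\delta},\qquad
1-\sqrt{\frac{\delta}{\delta+L_j}},\qquad
\frac{\sqrt{\delta+L_j}-\sqrt\delta}{\sqrt{\delta+L_j}+\sqrt\delta}.\tag{4.1}
$$
These are the known Banach, triple momentum and Chebyshev factors for one mapping.

**Theorem 4.1.** *For two mappings of any of the three types,*
$$e(n,n)\asymp\max\{\rho_1,\rho_2\}^n.$$
*The upper bound is attained in the alternating order.*

*Proof.* Call an evaluation of $A_i$ *balanced* if the weight of the other mapping equals $E$, while $D_i$ changes from $\rho E$ to $E/\rho$. We first show that a balanced evaluation satisfies $F_t\ge x^2$ whenever $\rho_i\le\rho<1$.

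By homogeneity, take $E=1$, so that $\omega=\rho^{-1}-\rho$. The terms involving the other mapping are nonnegative. After rescaling $\xi_i$ and $g$ by $\beta_i$, the rest of $\beta_i(F_t-x^2)$ is
$$\beta_i\delta x^2+(1-\rho)x\xi+\rho\xi^2+g(\omega x+\lambda\xi)+(\omega+\lambda)g^2.$$
For types I, II and III, take $\lambda=0$, $\rho$ and $2(1+\rho)$, respectively. In each case, the minimum over $\xi,g$ is $(\beta_i\delta-\sigma(\rho))x^2\ge0$.

For $\rho=\max\{\rho_1,\rho_2\}$, take $D^0=(\rho,1)$ and use two balanced evaluations, with $E_1=1$ and $E_2=1/\rho$. Corollary 3.2 gives the upper bound.

For the lower bound, we verify the one-mapping estimate
$$
e(n_1,n_2)\ge\rho_j^{\,n_j}\qquad(j=1,2);\tag{4.2}
$$
compare [4, 7]. Set the other mapping equal to zero, so that the problem has $m=1$ and only one possible order. Write $\rho=\rho_j$ and $d=\beta_j\delta=\sigma(\rho)$. Choose $x,\xi,g$ as follows.

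| Type | $x$ | $\xi$ | $g$ |
|---|---|---|---|
| I | $1$ | $-d$ | $-1/2$ |
| II | $1$ | $-d$ | $-(1-\rho)/(2-\rho)$ |
| III | $(1,1)/\sqrt2$ | $(1-\rho^{-1},1-\rho)/\sqrt8$ | $(0,\rho-1)/\sqrt8$ |

In every case, $\|x\|=1$ and $\langle x,\xi\rangle=-d$. Put
$$a=\langle g,x+g\rangle,\qquad b=\langle g,\xi+g\rangle,\qquad T=\frac{\rho^2}{1-\rho^2}\langle\xi,x-\xi\rangle.$$
Substitution gives $a=T=-1/4$ for type I. For type II, it gives $b>0$ and $a+\rho^2b/(1-\rho^2)=T$. For type III, it gives $b=0$ and $a=T=-(1-\rho^2)/8$.

For $t\le N=n_j$, take $(x_t,\xi_t,g_t)=\rho^t(x,\xi/\beta_j,g/\beta_j)$. At time $N+1$, use the scale $\rho^{N+1}/\sqrt{1-\rho^2}$ in place of $\rho^t$. This configuration satisfies (3.7) and (3.8), and
$$\|x_{N+1}\|^2=\rho^{2N}\sum_t\|x_t\|^2.$$
After normalization, Steps 4 and 5 give (4.2). ∎

Unequal numbers of evaluations lead to a further obstruction. Define $\Theta\in(0,1)$ and $\nu>0$ by
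$$
\Theta^2=\frac{\delta(\delta+L_1+L_2)}{(\delta+L_1)(\delta+L_2)},\qquad
\tanh^2\nu=\frac{\delta(\delta+L_2)}{(\delta+L_1)(\delta+L_1+L_2)},
$$
and put
$$
\tau_r=\frac{1-\Theta\tanh(r\nu)}{1+\Theta\tanh(r\nu)}.\tag{4.3}
$$

**Theorem 4.2.** *Let $A_1$ be of type I, and let $A_2$ be of any of the three types. For every fixed integer $r\ge1$,*
$$e(rn,n)\asymp\max\{\tau_r,\rho_2\}^n.$$
*The upper bound is attained by repeating $r$ evaluations of $A_1$ followed by one evaluation of $A_2$.*

*Proof.* Put $\kappa_j=L_j/(2\delta+L_1+L_2)$. For $0\le l\le r$, define
$$y_l=\Theta\tanh((2l-r)\nu),\qquad d_l=\frac{1+y_l}{1-y_l}.$$
The sequence $d_l$ increases, and
$$
d_0=\tau_r,\qquad d_ld_{r-l}=1,\qquad
(\kappa_1d_l+\kappa_2)\Big(\frac{\kappa_1}{d_{l-1}}+\kappa_2\Big)=1\quad(l\ge1).\tag{4.4}
$$
To check the last identity, put $a=\kappa_1+\kappa_2$ and $b=\kappa_1-\kappa_2$. It is equivalent to
$$(1+ab)(y_l-y_{l-1})=1-a^2-(1-b^2)y_ly_{l-1}.$$
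This follows from the subtraction formula for $\tanh$, because
$$\Theta^2=\frac{1-a^2}{1-b^2},\qquad\tanh2\nu=\frac{\sqrt{(1-a^2)(1-b^2)}}{1+ab}.$$

*Upper bound.* Put $\rho=\max\{\tau_r,\rho_2\}$. When $D_2=1$, an evaluation of $A_1$ that raises its weight from $D$ to $D'$ satisfies $F_t\ge x^2$ exactly when
$$
E^2(\kappa_1/D+\kappa_2)-2E+(\kappa_1D'+\kappa_2)\le0.\tag{4.5}
$$
This holds for
$$E=\sqrt{\frac{\kappa_1D'+\kappa_2}{\kappa_1/D+\kappa_2}}$$
provided that the product of the two parentheses in (4.5) is at most $1$.

As successive weights, use the nearest points of $[\rho,1/\rho]$ to $d_0,\dots,d_r$. Each resulting interval $[D,D']$ lies in some $[d_{l-1},d_l]$, so the required product inequality follows from (4.4). The resulting values of $E$ are nondecreasing and lie in $[\rho,1/\rho]$. Complete the period with a balanced evaluation of $A_2$, at $E=1/\rho$. Corollary 3.2 applies.

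*Lower bound.* We let the instance depend on the order that the method chooses, an idea also used in [12]. On $\ell^2$, with no constraint, take
$$A_j=\frac{L_j}2(I-U_j),\qquad U_1y=(c_0,y_1,y_2,\dots),\qquad c_0=\frac{1-\kappa_1-\kappa_2}{\kappa_1}.$$
Partition the coordinates into consecutive finite blocks, and let $U_2$ reverse each block. Then $A_2$ is of type III, and hence belongs to all three classes. The solution satisfies
$$q=\kappa_1U_1q+\kappa_2U_2q,$$
which implies $\|q\|\le1$.

We compute $q$ one block at a time. Consider a block of length $R$, and let $z_0$ be the preceding coordinate, with $z_0=c_0$ for the first block. Use the numbers $d_l$ for $r=R$, and put
$$h_l=\kappa_1d_l+\kappa_2,\qquad z_l=z_{l-1}d_{l-1}/h_l.$$
By (4.4), $h_lh_{R+1-l}=1$. Multiplying the ratios $z_l/z_{l-1}$ therefore gives $z_R=\tau_Rz_0$.

Moreover, $h_lz_l=z_{R+1-l}$. Indeed, these two sequences agree at $l=1$, and both have successive ratios $d_l/h_l$. Using (4.4) again, we get
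$$\kappa_1z_{l-1}+\kappa_2z_{R+1-l}=(\kappa_1/d_{l-1}+\kappa_2)h_lz_l=z_l.$$
Thus the $z_l$ solve the equations in this block. Only finitely many of our blocks will have length greater than one. The resulting sequence then belongs to $\ell^2$, and equals $q$.

Now embed this instance in $H$ as in Step 5, taking $\Omega=H$. Each evaluation of $A_1$ reveals one new coordinate direction. Whenever the method evaluates $A_2$, close the current block at the last revealed coordinate. Then $A_2$ maps the revealed subspace into itself, and its answer depends only on blocks already closed. When the method stops, close the current block and make all later blocks singletons. Embed the remaining coordinates orthogonally to the revealed subspace, all query points, and the output.

The revealed coordinates form at most $n+1$ blocks, with lengths $R_i$ satisfying $\sum_iR_i\le rn$. The error is at least the first unrevealed coordinate of $q$, which is $c_0\tau_1\prod_i\tau_{R_i}$.

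For real $R\ge0$, the function $\psi(R)=-\log\tau_R$ satisfies $\psi(0)=0$ and
$$\psi'(R)=\frac{2\Theta\nu}{1+(1-\Theta^2)\sinh^2(R\nu)}.$$
It is increasing and strictly concave, so $\sum_i\psi(R_i)\le(n+1)\psi(r)$. Hence
$$e(rn,n)\ge c_0\tau_1\tau_r^{\,n+1}.$$
Together with (4.2), this proves the theorem. ∎

In the opposite direction, a fixed finite number of evaluations of a symmetric affine mapping per period removes its effect on the rate.

**Proposition 4.3.** *Let $A_1$ be of type I or II, and let $A_2$ be of type III. If the integer $r\ge1$ satisfies $L_2\sigma_{\rm III}(\rho_1^{1/r})\le\delta/2$, then $e(n,rn)\asymp\rho_1^n$.*

*Proof.* Keep $D_1=1$, and increase $D_2$ geometrically from $\rho_1$ to $1/\rho_1$ in $r$ steps. At each step, let $E$ be the geometric mean of the old and new values. Both before and after the step,
$$\sum_jL_jc(E,D_j)\le E\big[L_1\sigma_{\rm III}(\rho_1)+L_2\sigma_{\rm III}(\rho_1^{1/r})\big]\le\delta E.$$
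Here we used $\sigma_{\rm III}\le\frac12\min\{\sigma_{\rm I},\sigma_{\rm II}\}$. Lemma 2.3, applied to the forms $Q[E,D]-x^2$, supplies $\lambda_t$ with $F_t\ge x^2$. Complete the period with a balanced evaluation of $A_1$, and use Corollary 3.2 and (4.2). ∎

We finally return to the problem solved by (1.1).

**Theorem 4.4.** *Fix $\mu,\gamma>0$, $k\in(0,1)$ and $0<\bar\gamma<\hat\gamma$, with $\gamma k<1+\mu\bar\gamma$. Consider (1.2) on an infinite-dimensional Hilbert space, for all contractions $f:H\to H$ with constant $k$, all self-adjoint $B$ with $\bar\gamma I\le B\le\hat\gamma I$, and all remaining data for which $\Omega\ne\emptyset$ and $\|q\|\le1$.*

*Let $\mathcal E(n_f,n_B)$ be the minimax error of deterministic methods that know $u$, access $\Omega$ through uncounted projections, and evaluate $f$ and $B$ at most $n_f$ and $n_B$ times in an adaptive order. Put*
$$\rho_B=\frac{\sqrt{1+\mu\hat\gamma-\gamma k}-\sqrt{1+\mu\bar\gamma-\gamma k}}{\sqrt{1+\mu\hat\gamma-\gamma k}+\sqrt{1+\mu\bar\gamma-\gamma k}},$$
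*and compute $\tau_r$ from (4.3) with the constants of (1.3).*

*(i) For every integer $r\ge1$, we have $\mathcal E(rn,n)\asymp\max\{\tau_r,\rho_B\}^n$. In particular,*
$$\mathcal E(n,n)\asymp\max\Big\{\frac{\gamma k}{1+\mu\bar\gamma},\ \rho_B\Big\}^n.$$

*(ii) If the class is restricted to contractions for which $\gamma f$ has a potential, then*
$$\mathcal E(n,n)\asymp\max\Bigg\{1-\sqrt{\frac{1+\mu\bar\gamma-\gamma k}{1+\mu\bar\gamma+\gamma k}},\ \rho_B\Bigg\}^n.$$

*Proof.* In (1.3), $A_2$ is of type III. The mapping $A_1$ is of type I, and is of type II exactly when $\gamma f$ has a potential.

Conversely, every instance of (1.4) with these constants and types has the form (1.2). Take $C=H$, $A=0$, $S=P_\Omega$, and
$$u=-A_2(0),\qquad B=\bar\gamma I+(A_2+u)/\mu,\qquad f=kI-A_1/\gamma.$$
Finding $u$ costs one evaluation. Therefore
$$e(n_f,n_B+1)\le\mathcal E(n_f,n_B)\le e(n_f,n_B),$$
and Theorems 4.1 and 4.2 give the result. ∎

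**Remark 4.5.** (1) In Theorem 4.2, $\tau_1=\rho_1$, and strict concavity gives $\tau_r>\rho_1^r$ for $r\ge2$. If also $\rho_2<\tau_r$, the optimal factor is strictly worse than both one-mapping bounds.

This loss persists as $\gamma k$ approaches $1+\mu\bar\gamma$. Let $A_2$ be of type III, fix $L_1,L_2$, and let $\delta\to0$. Choose $r$ so that $r\log\rho_1/\log\rho_2\to b>0$. With $\chi=\sqrt{1+L_2/L_1}$, formulas (4.1) and (4.3) give
$$\frac{\log\max\{\tau_r,\rho_2\}}{\log\rho_2}\longrightarrow\min\{1,\ \chi\tanh(b/\chi)\}.$$
The separate bounds (4.2) would suggest $\min\{1,b\}$.

(2) Suppose that only $S$, $A$ and $P_C$ are available, where $A$ is $\alpha$-inverse-strongly monotone. For $0<\lambda<2\alpha$, the nonexpansive mapping $SP_C(I-\lambda A)P_C$ has fixed point set $\Omega$. Its $l$th Halpern iterate, with weights $1/(n+2)$ and with anchor and starting point $p$, is nonexpansive in $p$ and converges to $P_\Omega p$ [19]. If these iterates replace the projections in Step 2, the output converges to the exact output as $l\to\infty$. No further evaluation of $B$ or $f$ is needed. We claim no bound on the required $l$.

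(3) Randomized methods are not covered. Apart from the rates obtained in this section, we do not determine whether an adaptive order can improve on the best prescribed order.
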